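\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\PP}{\operatorname{\mathsf{P}}}
\newcommand{\ii}[1]{\operatorname{\mathsf{I}}\{#1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\area}{area}

\title{Monotonicity-preserving linear smoothers\\
are rate optimal only up to dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
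\maketitle

\begin{abstract}
The class of all linear smoothers that turn coordinatewise monotone data into monotone functions is studied, for a random design of size $n$ in dimension $d$. Its minimax root mean squared error over a H\"older ball of order $\beta\ge1$ is shown to be of the exact order $n^{-b/(d+b\max(2,d-1))}$, where $b=\min(\beta,2)$. For $1\le\beta\le2$ this means that (i) if $d\le3$, the optimal nonparametric rate is attained, and (ii) if $d\ge4$, a power of $n$ is necessarily lost. The loss is caused by the geometry of the design: it is present without noise, and it is absent on lattices. The upper bound is attained by a sheared version of the Gasser--M\"uller estimator, which preserves the monotonicity for every kernel and every design. For $d\le2$ this estimator has the asymptotic bias of the local linear estimator and, up to a factor arbitrarily close to $1$, its variance.
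\end{abstract}

\section{Introduction and summary}\label{intro}

Let $X_1,\dots,X_n$ be design points in $[0,1]^d$, with responses
\[
Y_i=f(X_i)+\varepsilon_i,\qquad i\in[n]:=\{1,\dots,n\}.
\]
Given the design, the errors $\varepsilon_i$ are uncorrelated, with mean $0$ and variance $\sigma^2$. The function $f$ is to be estimated on a fixed closed cube $D\subset(0,1)^d$ with edges parallel to the axes.

A \emph{linear smoother} is a map $T$ of the form
\[
(T\y)(x)=\sum_{i=1}^n w_i(x)\,y_i,\qquad \y=(y_1,\dots,y_n)\in\R^n,\quad x\in D.
\]
The real weights $w_i(x)$ may depend on the design in any way, but not on $\y$. Kernel, local polynomial, nearest neighbor, spline, series, and kernel ridge estimators with given tuning parameters are all of this form. For a function $g$, write $Tg:=T(g(X_1),\dots,g(X_n))$.

Order $\R^d$ coordinatewise. Call $\y$ \emph{co-monotone} with the design if $X_i\le X_k$ implies $y_i\le y_k$. Say that $T$ \emph{preserves the monotonicity} if $T\y$ is nondecreasing on $D$ for each co-monotone $\y$.

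For $d=1$, Pinelis \cite{pinelis} determined which of the classical kernel estimators have this property for all designs. The Gasser--M\"uller (GM) estimator always has it, and the Priestley--Chao estimator never does. The Nadaraya--Watson (NW) estimator has it exactly for log-concave kernels, where the sufficiency goes back to Mukerjee \cite{mukerjee}. Under a random design, both positive answers come at a price. The bias of the NW estimator depends on the design density, and the variance of the GM estimator is $3/2$ times that of the local linear estimator \cite{chu-marron,fan}.

For $d\ge2$ there is a more basic difficulty. Suppose that the first coordinates of the design points are distinct. Then for small $\delta>0$ the values of the function $x_1-\delta x_2$ form a co-monotone vector, although this function is not monotone. So, no smoother that reproduces linear functions can preserve the monotonicity. This leads to the following question:
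\begin{itemize}
\item How accurate can a linear smoother of any kind be, if it has to preserve the monotonicity?
\end{itemize}

Except in Theorem~\ref{th:mono}, assume that the $X_i$'s are iid with a continuous, strictly positive density $p$ on $[0,1]^d$. The abbreviation ``whp'' means ``on an event whose probability tends to $1$ as $n\to\infty$''. Fix a real $\beta\ge1$ and put
\[
b:=\min(\beta,2).
\]
Let $\|f\|_\beta$ be the H\"older norm on $[0,1]^d$: the largest of the sup-norms of the derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and of the H\"older constants, with exponent $\beta+1-\lceil\beta\rceil$, of the derivatives of order $\lceil\beta\rceil-1$. Let $\F_\beta$ be the set of all nondecreasing $f$ with $\|f\|_\beta\le1$. Conditionally on the design, the worst-case mean integrated squared error of $T$ is
\[
R(T)^2:=\sup_{f\in\F_\beta}\int_D(Tf-f)^2+\sigma^2\int_D\sum_{i=1}^n w_i^2 .
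\]
Let $R_n$ be the infimum of $R(T)$ over all linear smoothers that preserve the monotonicity for the realized design.

The question above is answered by Theorem~\ref{th:main}. It follows from Theorems~\ref{th:lower}, \ref{th:mono}, and \ref{th:risk}; all four are proved in Section~\ref{proofs}.

\begin{theorem}\label{th:main}
Let
\[
\rho_n:=\Big(\frac{\sigma^2}n\Big)^{b/(d+2b)}+\Big(\frac1n\Big)^{b/(d+(d-1)b)} .
\]
There are positive constants $c$ and $C$, depending only on $d,\beta,p,D$, such that for each fixed $\sigma>0$
\[
c\rho_n\le R_n\le C\rho_n\quad\text{whp}.
\]
If $d\ge3$, this holds for $\sigma=0$ as well.
\end{theorem}

The optimal rate among all estimators is $n^{-\beta/(d+2\beta)}$, and linear smoothers attain it \cite{stone}. The restriction to monotone $f$ does not change that rate, because $\F_\beta$ contains a translate of a H\"older ball. Thus, for $\beta\ge1$, \emph{a monotonicity-preserving linear smoother can be rate optimal if and only if $d\le3$ and $\beta\le2$.} For $d\ge4$, the rate $n^{-1/(d+2)}$ for Lipschitz functions deteriorates to $n^{-1/(2d-1)}$, and the rate $n^{-2/(d+4)}$ for $\beta=2$ deteriorates to $n^{-2/(3d-2)}$.

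The lower bounds hold even when the bias is measured by
\[
\eta(T):=\sup_{f\in\F_\beta}\int_D|Tf-f| .
\]
They require no positivity, locality, or bound on the size of the weights.

\begin{theorem}\label{th:lower}
There is a constant $c=c(d,\beta,p,D)>0$ such that, whp, every linear smoother $T$ preserving the monotonicity satisfies the following.
\begin{enumerate}
\item[(i)] If $d\ge2$, then $\eta(T)\ge c\,n^{-b/(d+(d-1)b)}$.
\item[(ii)] If $\sigma>0$ is fixed, then $\eta(T)+\sigma\big(\int_D\sum_iw_i^2\big)^{1/2}\ge c\,(\sigma^2/n)^{b/(d+2b)}$.
\end{enumerate}
\end{theorem}

To describe the smoother attaining these bounds, let $\lambda$ denote the Lebesgue measure. A set $U\subseteq[0,1)^d$ is an \emph{upper set} if its indicator is nondecreasing. For $d\ge2$, let $\U$ consist of the upper sets whose indicators depend on at most $d-1$ of the coordinates. For $d=1$, let $\U$ consist of all upper sets. For a finitely supported probability measure $\pi$ on $[0,1)^d$, put
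\[
\disc\pi:=\sup_{U\in\U}|\pi(U)-\lambda(U)| .
\]

Take a kernel $K$ (that is, any probability density on $\R^d$), a natural $m$, and a real $\Lambda>1$. Put $a:=1/(m+2)$. For $k\in\{0,\dots,m+1\}^d$, let $x^k$ be the center of the cell $Q_k:=a(k+[0,1)^d)$, and let $N_k$ be the number of design points in $Q_k$. If some cell is empty, the \emph{sheared Gasser--M\"uller (SGM) estimator} is the constant $\frac1n\sum_iy_i$. Otherwise it is defined in three steps.

\medskip\noindent\emph{Binning.} In each cell $Q_k$, choose weights $\pi_i\in[0,\Lambda/N_k]$ with sum $1$ that minimize $\disc\pi^k$, where $\pi^k$ is the measure with mass $\pi_i$ at $X_i/a-k$ for each $X_i\in Q_k$. For definiteness, take the minimizer of the least Euclidean norm. Put
\[
A_k:=\sum_{i\colon X_i\in Q_k}\pi_iy_i,\qquad \theta:=2\max_k\disc\pi^k .
\]

\noindent\emph{Shearing.} Let $I:=[m]^d$, $\one:=(1,\dots,1)$, $\bot:=0\cdot\one$, and $\top:=(m+1)\one$. For $k\in I$ and an integer $t$, put
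\[
k\oplus t:=\begin{cases}
k+t\one&\text{if }k+t\one\in I,\\
\top&\text{if }k+t\one\notin I\text{ and }t>0,\\
\bot&\text{if }k+t\one\notin I\text{ and }t<0.
\end{cases}
\]
Let $S_r:=S_r'-S_r''$, where $S_r'$ and $S_r''$ are independent binomial random variables with $r$ and $dm-r$ trials, respectively, and success probability $\theta/(1+\theta)$. With $|k|:=k_1+\dots+k_d$, put
\[
B_k:=\sum_t\PP(S_{|k|}=t)\,A_{k\oplus t},\qquad k\in I .
\]

\noindent\emph{Smoothing.} Let $B$ be the piecewise multilinear function with $B(x^k)=B_k$ for $k\in I$. Extend it to $\R^d$ by composing it with the nearest-point projection onto the cube spanned by these $x^k$'s. The SGM estimator is the convolution $K*B$.

\medskip
This is a linear smoother with nonnegative weights adding up to $1$. It does not use the density $p$.

\begin{theorem}\label{th:mono}
For every design and all $d,K,m,\Lambda$, the SGM estimator maps each co-monotone $\y$ to a function that is nondecreasing on $\R^d$.
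\end{theorem}

For real $N>1$, put
\[
\bar\theta_N:=\begin{cases}N^{-1}\ln^2N&\text{if }d\le2,\\ N^{-1/(d-1)}&\text{if }d\ge3.\end{cases}
\]

\begin{theorem}\label{th:risk}
Fix $\Lambda>1$, $\gamma>0$, and a bounded kernel $\kappa$ with compact support. Let $T$ be the SGM estimator with $K=h^{-d}\kappa(\cdot/h)$. Suppose that $h\to0$, $a\to0$, and $N:=na^d\ge n^\gamma$. Then whp, uniformly in $x\in D$ and in $f$ with $\|f\|_\beta\le1$,
\begin{align}
|Tf(x)-(K*f)(x)|&\le C(a^b+\bar\theta_N),\label{eq:bias}\\
\sum_iw_i(x)^2&\le\frac{(\Lambda+o(1))\int\kappa^2}{nh^dp(x)}+o(\bar\theta_N^{\,2}).\label{eq:var}
\end{align}
Here $C$ depends only on $d,\beta,p,D,\Lambda,\gamma$.
\end{theorem}

\begin{remark}
Let $d\le2$, let $f\in C^2$, and let $\kappa$ be even. Take $h$ of the order $n^{-1/(d+4)}$ and $a\sim h/\ln n$. Then the right-hand side of \eqref{eq:bias} is $o(h^2)$, and the last term in \eqref{eq:var} is negligible. So, the SGM estimator has the same leading bias as the local linear estimator with the kernel $K$, and at most $\Lambda$ times its asymptotic variance (see \cite{fan,ruppert-wand} for these). Here $\Lambda>1$ is arbitrary, so that the monotonicity preservation is essentially free.

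For $d=3$, the two terms of $\rho_n$ have the same order. For $\beta\le2$ the rate is then still optimal, but the constant in front of it stays bounded away from $0$ as $\sigma\downarrow0$. For $d\ge4$, the second term dominates, and the order of $R_n$ is the same with and without noise.
\end{remark}

\section{Discussion}\label{discuss}

\subsection{The role of the dimension}
Here is an informal reading of Theorem~\ref{th:main}. An increment of $T\y$ along a coordinate axis must be a nonnegative combination of the differences $y_k-y_i$ with $X_i\le X_k$. The transversal components of the vectors $X_k-X_i$ are nonnegative, so they cannot cancel. For an error $\eta$, these vectors must therefore mostly make angles $O(\eta)$ with the axis, while having lengths $O(h)$, where $h^b=\eta$. Long chains of such pairs exist only if $nh^d\eta^{d-1}\gtrsim1$. On the other hand, averaging out the noise requires $nh^d\eta^2\gtrsim\sigma^2$. The first requirement is the stronger one precisely when $d>3$.

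On a regular lattice, neighboring points are exactly aligned. There, multilinear interpolation followed by convolution preserves the monotonicity and attains the rate $n^{-b/(d+2b)}$ in every dimension.

\subsection{Isotonizing and smoothing}
One motivation in \cite{pinelis} comes from the IS methods, which isotonize the data and then apply a monotonicity-preserving smoother. For $d=1$, Mammen \cite{mammen} proved a first-order equivalence between such a method and the SI method, which takes the two steps in the opposite order. It was suggested in \cite{pinelis} that the equivalence should extend to other smoothers.

Theorem~\ref{th:lower} sets a limit to such extensions. Let $d\ge4$, and let $\sigma^2$ be only an upper bound on the error variance. Isotonization does not change noiseless data from $f\in\F_\beta$. Hence every IS method whose second step is a monotonicity-preserving linear smoother has a worst-case error at least $cn^{-b/(d+(d-1)b)}$. In contrast, the $L^2(D)$ projection onto the nondecreasing functions cannot increase the error of an estimator of such an $f$, so that the SI methods attain the optimal rate. This argument does not cover procedures that insert a nonlinear extension of the data between the two steps.

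\subsection{Related work and scope}
The closest multivariate result appears to be that of Dahmen, DeVore, and Micchelli \cite{ddm}: no linear map extends all monotone boundary data monotonically into a domain. That result concerns exact extension and gives no rates. Multivariate isotonic regression \cite{hwcs,deng-zhang}, rearrangement \cite{cfg}, isotonic correction \cite{westling}, and the reweighting method of Hall and Huang \cite{hall-huang} are all nonlinear in the responses.

Several ingredients of the proofs have known sources. The path count in Theorem~\ref{th:lower}(i) is the first-moment method of first-passage percolation \cite{kesten}. The saturation at $\beta=2$ is proved by adapting Korovkin's argument \cite{korovkin}; see \cite{sidorov} for saturation of shape-preserving operators. Binning as a way to reduce the variance of the univariate GM estimator appears in \cite{kneip-engel}.

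Lemma~\ref{lem:weights} below is what removes the logarithmic factor in the critical dimension. For $d=3$ and equal weights on $N$ uniform points, $\disc$ is of the order $N^{-1/2}\ln^{3/4}N$ \cite{leighton-shor,shor}. The lemma achieves $N^{-1/2}$ for the three planar projections simultaneously. Its proof is a multiscale relative of the adjustment of margins \cite{deming-stephan}, controlled by a recursion of the Derrida--Retaux type \cite{derrida-retaux}. For the different problem of reducing the discrepancy of a random sample with respect to intervals or boxes, see \cite{bilyk,smirnov}.

The case $\beta<1$ and estimation up to the boundary of $[0,1]^d$ are not treated here. For $d=2$ and $\sigma=0$, Theorems~\ref{th:lower}--\ref{th:risk} determine $R_n$ only up to a logarithmic factor.

\section{Proofs}\label{proofs}

Below, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, $\sigma$, the design, or the smoother. The sample size is always assumed to be large enough. The standard basis of $\R^d$ is $e_1,\dots,e_d$, and $\xi_1,\dots,\xi_d$ are the coordinate functions.

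\begin{proof}[Proof of Theorem~\ref{th:main}]
The lower bound follows from Theorem~\ref{th:lower} and the Cauchy--Schwarz inequality; for $d=1$, the second term of $\rho_n$ is negligible.

For the upper bound, use the SGM estimator with $\Lambda=2$, a fixed even $\kappa$, and $h=a\in[\rho_n^{1/b},2\rho_n^{1/b}]$. It preserves the monotonicity by Theorem~\ref{th:mono}. We have $N\ge n\rho_n^{d/b}$, so that the definition of $\rho_n$ gives
\[
N\ge n^{1/(d+2)},\qquad \sigma^2/N\le\rho_n^2,\qquad 1/N\le\rho_n^{d-1}.
\]
The third inequality yields $\bar\theta_N\le\rho_n$ for $d\ge3$. The second yields $\bar\theta_N=o(\rho_n)$ for $d\le2$ and $\sigma>0$. Also, $|K*f-f|\le Ch^b$ on $D$, since $\kappa$ is even. Now Theorem~\ref{th:risk} gives $R(T)\le C\rho_n$ whp.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The design points are almost surely distinct. Then each basis vector of $\R^n$ is a difference of two co-monotone vectors. So, each $w_i$ is a difference of two nondecreasing functions on $D$, and hence is bounded and Lebesgue measurable.

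Convolve the $w_i$'s with a smooth probability density supported in the ball of a small radius $\delta$ about $0$, and replace $D$ by the concentric cube of half the size. This retains the monotonicity preservation, does not increase $\int\sum_iw_i^2$, and increases $\eta(T)$ by at most $C\delta$. As $\delta$ is arbitrary, we may assume that the $w_i$'s are smooth.

Let $\eta$ be any number greater than $\eta(T)$. If $\|g\|_\beta\le1$, then $g$ is the difference of the nondecreasing functions $g+\sum_j\xi_j$ and $\sum_j\xi_j$. Hence, for all real or complex $g$,
\begin{equation}\label{eq:test}
\int_D|Tg-g|\le C\eta\|g\|_\beta .
\end{equation}

\emph{Part (i), Step 1: long cycles in the design are costly.}
Define $h$ by
\[
5d\,2^{d-1}(\max p)\,n\,h^{d+(d-1)b}=1/2 .
\]
We have to show that $\eta\ge ch^b$. For $z\in\R^d$, put
\[
\len z:=|z|_\infty,\qquad
\cost z:=h^{-b}(|z|_1-|z|_\infty)+2|z|_\infty\ii{|z|_\infty>h}.
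\]
An \emph{edge} is an ordered pair $(u,v)$ of distinct design points. Its length and cost are those of $v-u$, and its area is
\[
\area(u,v):=\tfrac12(u_1+v_1)(v_2-u_2).
\]
For paths and cycles, these three quantities are summed over the edges. Reversing an edge keeps its length and cost and changes the sign of its area.

Splitting $\R^d$ according to the coordinate of the largest modulus, we get
\[
\int_{\R^d}e^{(\len z-\cost z)/h}\,dz
\le d\cdot2h(e-1+e^{-1})\,(2h^{1+b})^{d-1}\le\frac1{2n\max p}.
\]
Consider the sum of $e^{(\len-\cost)/h}$ over all paths with at least one edge and with distinct vertices. Integrating the vertices out one by one shows that its expectation is at most $\sum_{k\ge1}n^{k+1}(2n)^{-k}=n$. So, with probability at least $1-1/n$, all such paths have $\len-\cost\le2h\ln n$. We work on this event.

A single edge has $\len-\cost\le h$. Let $2\ell$ be the side length of $D$. Then every simple cycle has
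\[
\len-\cost\le h(1+2\ln n)\le\ell/16 .
\]
The area of a cycle is translation invariant, so that $|\area|\le\len\cdot\min(\len,1)$. If $\len\le\ell/8$, this is at most $\ell\len/8$. If $\len>\ell/8$, it is at most $\len\le2\cost$. Thus, for every simple cycle,
\begin{equation}\label{eq:cycle}
\area\le\tfrac\ell8\len+2\cost .
\end{equation}

\emph{Step 2: the smoother produces cheap flows.}
Put $r:=h$ if $\beta\le2$, and $r:=1$ if $\beta>2$. Let $\mathrm{err}$ be the sum of $|Tg-g|$ over the functions
\[
g=\xi_1,\dots,\xi_d,\quad \xi_1\xi_2,\quad r^\beta e^{\mathrm i\xi_1/r},\quad r^\beta e^{\mathrm i\xi_2/r}.
\]
Their H\"older norms are bounded, so $\int_D\mathrm{err}\le C\eta$ by \eqref{eq:test}. By averaging over translations, $D$ contains a translate of the square $[0,\ell]^2\times\{0\}^{d-2}$ such that the values of $\mathrm{err}$ at its vertices and the integrals of $\mathrm{err}$ over its sides are all at most $C\eta$.

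Consider one side, from $x$ to $x'=x+\ell e_j$, where $j\in\{1,2\}$. Let $\varphi:=re^{\mathrm i\xi_j/r}$. Then $|\partial_j\varphi|=1$, $|\partial_j^2\varphi|=1/r$, and $|T\varphi-\varphi|\le r^{1-\beta}\mathrm{err}$. Integration by parts along the side gives
\[
\int_{[x,x']}|\partial_jT\varphi|
\ge\ell+\operatorname{Re}\int_{[x,x']}\overline{\partial_j\varphi}\;\partial_j(T\varphi-\varphi)
\ge\ell-C\eta r^{-\beta}.
\]
Choose points $x=x^{(0)}\le\dots\le x^{(k)}=x'$ so densely that
\[
\sum_{t=1}^k|T\varphi(x^{(t)})-T\varphi(x^{(t-1)})|\ge\ell-C\eta r^{-\beta},
\]
with a larger $C$. Each functional $\y\mapsto T\y(x^{(t)})-T\y(x^{(t-1)})$ is nonnegative on the cone of co-monotone vectors. By Farkas' lemma, it is a nonnegative combination of the functionals $y_{i'}-y_i$ with $X_i\le X_{i'}$.

Add these combinations. We obtain weights $J(u,v)\ge0$ on the edges with $u\le v$ such that, with $\Delta g:=g(v)-g(u)$,
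\begin{equation}\label{eq:flow}
\sum J\,\Delta g=Tg(x')-Tg(x)\ \text{ for all }g,\qquad
\sum J\,|\Delta\varphi|\ge\ell-C\eta r^{-\beta}.
\end{equation}
On these edges all the $\Delta\xi_l$'s are nonnegative, and
\begin{equation}\label{eq:coord}
\sum J\,\Delta\xi_j=\ell+O(\eta),\qquad \sum J\,\Delta\xi_l=O(\eta)\ \text{ for }l\ne j .
\end{equation}
Write $s:=\Delta\xi_j$. Since $h\le r$,
\[
s-|\Delta\varphi|=s-2r\Big|\sin\frac s{2r}\Big|\ge cs\min\Big(1,\frac{s^2}{r^2}\Big)
\ge c\,\frac{h^2}{r^2}\,s\ii{s>h}.
\]
So, \eqref{eq:flow} and \eqref{eq:coord} imply
\[
\sum J\,s\ii{s>h}\le C\eta r^{2-\beta}h^{-2}=C\eta h^{-b}.
\]
For $z\ge0$ we have $\len z\le\sum_lz_l$ and $\cost z\le(h^{-b}+2)\sum_{l\ne j}z_l+2z_j\ii{z_j>h}$. Therefore,
\begin{equation}\label{eq:cheap}
\sum J\len\le\ell+C\eta,\qquad \sum J\cost\le C\eta h^{-b}.
\end{equation}
Finally, $|\area|\le\Delta\xi_2$ and $|\area-\Delta(\xi_1\xi_2)|\le\Delta\xi_1$ on these edges. Hence
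\begin{equation}\label{eq:area}
\sum J\area=O(\eta)\ \text{ if }j=1,\qquad
\sum J\area=\ell x_1+O(\eta)\ \text{ if }j=2 .
\end{equation}

\emph{Step 3: going around the square.}
Reverse the edges of the flows belonging to the top and left sides of the square, and add all four flows. This gives nonnegative edge weights $J^*$. By \eqref{eq:flow}, $\sum J^*\Delta g=0$ for all $g$; that is, the inflow equals the outflow at every design point. Hence $J^*$ is a nonnegative combination of simple directed cycles, as one sees by removing cycles one at a time. Sum \eqref{eq:cycle} over this combination, and use \eqref{eq:cheap} and \eqref{eq:area}:
\[
\ell^2-C\eta\le\tfrac\ell8(4\ell+C\eta)+C\eta h^{-b}.
\]
So, $\eta\ge ch^b$, which proves part (i).

\medskip
\emph{Part (ii).}
Now let $h:=(\sigma^2/n)^{1/(d+2b)}$ and $\eta:=c_0h^b$, with a small constant $c_0\in(0,1)$ to be chosen. If $\eta(T)\ge\eta$, there is nothing to prove. So, assume that $\eta(T)<\eta$; then \eqref{eq:test} holds.

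Let $D_0$ be the cube concentric with $D$ of half the size. Place in $D_0$ at least $ch^{-d}$ disjoint cubes of side $h$. By the Chernoff bound, whp each of them contains at most $Cnh^d$ design points. Let $\psi_k$ be copies of a fixed smooth bump of height $1$, rescaled so as to be supported in these cubes. We claim that, for every choice of signs in $g:=\sum_k\pm\psi_k$,
\begin{equation}\label{eq:claim}
\int_D|Tg|\ge c .
\end{equation}
Given this, averaging over the signs and the Cauchy--Schwarz inequality yield
\[
c\le\sum_k\int_D(T\psi_k)^2\le Cnh^d\int_D\sum_iw_i^2 .
\]
This proves part (ii), because $\sigma^2/(nh^d)=h^{2b}$.

If $\beta\le2$, then \eqref{eq:claim} follows from \eqref{eq:test} for small $c_0$, since $\int_D|g|\ge c$ and $\|g\|_\beta\le Ch^{-b}$.

Let $\beta>2$, so that $\eta=c_0h^2$. For $x\in D$, define the cubic polynomial
\[
P_x(\xi):=\int_{x_1}^{\xi_1}\big(\eta+|(t,\xi_2,\dots,\xi_d)-x|_2^2\big)\,dt+3\sum_{l\ge2}\xi_l .
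\]
On $[0,1]^d$ we have $\partial_1P_x(\xi)\ge\sqrt\eta\,|\xi-x|_2$ and $\partial_lP_x\ge1$ for $l\ge2$. The first and second derivatives of $g$ are $O(h^{-1})$ and $O(h^{-2})$, respectively. So, with $H:=Ch^{-2}\eta^{-1/2}$, both functions $HP_x\pm(g-\partial_1g(x)\,\xi_1)$ are nondecreasing. Applying $T$ and differentiating at the point $x$, we get
\begin{equation}\label{eq:kor}
|\partial_1Tg(x)-\partial_1g(x)\,\partial_1T\xi_1(x)|\le H\,(\partial_1TP_x)(x).
\end{equation}

Fix a smooth $\chi\ge0$ supported in the interior of $D$ and equal to $1$ on $D_0$. We have $(\partial_1P_x)(x)=\eta$, and the coefficients of $P_x$ are polynomials in $x$ with bounded coefficients. Expand $P_x$ in monomials, integrate by parts, and apply \eqref{eq:test} to each monomial. This gives
\[
\int\chi(x)\,(\partial_1TP_x)(x)\,dx\le C\eta .
\]
In the same way, $\big|\int(\partial_1g)^2\,\partial_1(T\xi_1-\xi_1)\big|\le Ch^{-3}\eta$. Multiplying \eqref{eq:kor} by $|\partial_1g|\le C\chi/h$ and integrating, we conclude that
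\[
\int\partial_1g\;\partial_1Tg\ge\int(\partial_1g)^2-Ch^{-3}\sqrt\eta\ge(c-C\sqrt{c_0})\,h^{-2}.
\]
The left-hand side equals $-\int(\partial_1^2g)\,Tg\le Ch^{-2}\int_D|Tg|$. So, \eqref{eq:claim} holds for small $c_0$, and the theorem is proved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mono}]
We may assume that no cell is empty. Multilinear interpolation, the projection onto a cube, and convolution with $K$ all respect the monotonicity. So, it suffices to show that $B_k\le B_{k'}$ whenever $k$ and $k':=k+e_j$ are in $I$.

A co-monotone vector is a constant plus a nonnegative combination of co-monotone $0$--$1$ vectors. So, let $\y$ be of the latter kind. Write $l\prec l'$ if each coordinate of $l$ is strictly less than that of $l'$. Then every point of $Q_l$ is below every point of $Q_{l'}$, whence
\begin{equation}\label{eq:prec}
l\prec l'\quad\Longrightarrow\quad A_l=0\ \text{ or }\ A_{l'}=1 .
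\end{equation}
In particular, $A_\bot\le A_l\le A_\top$ for all $l\in I$. Note also that, for $t\le t'$,
\begin{equation}\label{eq:corner}
k\oplus t=\top\ \Longrightarrow\ k'\oplus t'=\top,\qquad
k'\oplus t'=\bot\ \Longrightarrow\ k\oplus t=\bot .
\end{equation}

The key inequality is that, for all integers $t$,
\begin{equation}\label{eq:key}
A_{k\oplus t}-A_{k'\oplus t}\le\theta\,\big(A_{k'\oplus(t+1)}-A_{k\oplus(t-1)}\big).
\end{equation}
Its right-hand side is nonnegative, by \eqref{eq:prec} and \eqref{eq:corner}. So, we may assume that $A_l>A_{l'}$, where $l:=k\oplus t$ and $l':=k'\oplus t$. In view of \eqref{eq:corner}, neither $l$ nor $l'$ can then be $\bot$ or $\top$. Thus, $l$ and $l'=l+e_j$ are in $I$, and
\[
l\prec k'\oplus(t+1),\qquad k\oplus(t-1)\prec l' .
\]
Since $A_l>0$ and $A_{l'}<1$, it follows from \eqref{eq:prec} that the right-hand side of \eqref{eq:key} equals $\theta$.

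Let $U$ be the set of all $u\in[0,1)^d$ such that, for some $X_i\in Q_l$ with $y_i=1$, the inequality $u\ge X_i/a-l$ holds in all the coordinates other than the $j$th. Then $U\in\U$ and $A_l\le\pi^l(U)$. If $X_{i'}\in Q_{l'}$ and $X_{i'}/a-l'\in U$, then $X_{i'}\ge X_i$ for some such $i$, so that $y_{i'}=1$. Hence $A_{l'}\ge\pi^{l'}(U)$, and
\[
A_l-A_{l'}\le\disc\pi^l+\disc\pi^{l'}\le\theta .
\]
This proves \eqref{eq:key}.

Let $r:=|k|$. Let $W$ be the difference of independent binomial variables with $r$ and $dm-r-1$ trials, and let $V$ be an independent Bernoulli variable, all with success probability $\theta/(1+\theta)$. Then $S_{r+1}$ and $S_r$ are distributed as $W+V$ and $W-V$, respectively. So, by \eqref{eq:key},
\[
(1+\theta)(B_{k'}-B_k)
=\E\big(A_{k'\oplus W}+\theta A_{k'\oplus(W+1)}-A_{k\oplus W}-\theta A_{k\oplus(W-1)}\big)\ge0 .\qedhere
\]
\end{proof}

The proof of Theorem~\ref{th:risk} needs a bound on $\theta$, which is provided by the following lemma.

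\begin{lemma}\label{lem:weights}
Let $\delta\in(0,1)$ and $\alpha>0$. There is a constant $C=C(d,\delta,\alpha)$ such that the following holds for all large enough $N$. With probability at least $1-N^{-\alpha}$, a Poisson process of constant intensity $N$ on $[0,1)^d$ supports a probability measure $\pi$ with all atoms at most $(1+\delta)/N$ and with $\disc\pi\le C\bar\theta_N$.
\end{lemma}

\begin{proof}
The case $d=1$ follows from the case $d=2$, by attaching independent uniform second coordinates to the points. So, let $s:=d-1\ge1$.

\emph{Step 1: the construction.}
Put $c_0:=2^{-d-1}\delta$ and $c_1:=2^{-s-1}c_0$. Choose a constant $t$ so large that
\begin{equation}\label{eq:t}
4^{2^s}e^{-tc_0/2}\le1\quad\text{and}\quad 3/t\le2^{-d}c_1 .
\end{equation}
Then choose $L_0\ge1$ so large that $\E e^{t\zeta^*}\le2$, where $\zeta^*:=2(2+\mathcal E)/\sqrt{L_0}$ and $\mathcal E$ is a standard exponential random variable.

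The \emph{levels} $M$ are the powers of $2$ from $M_0$ to $M_1$. Here $M_0$ is the least power of $2$ with $M_0\ge\ln^2N$, and $M_1$ is the largest one for which
\[
L:=N\Big/\sum_MM^s\ge L_0 .
\]
Then $L\le C$ and $M_1^s\le N$. Split the process into independent Poisson processes $\Pi_M$ of intensities $LM^s$. This auxiliary randomization does not affect the event in question.

An \emph{$M$-tube in direction $j$} is a product of $[0,1)$ in the $j$th coordinate and half-open dyadic intervals of length $1/M$ in the other coordinates. Each $(M/2)$-tube is the union of $2^s$ $M$-tubes of the same direction, called its children. Let $E_j$ be the operator of averaging over the $j$th coordinate. The $E_j$'s are commuting projections. Put $G_j:=\prod_{l<j}(1-E_l)$.

We define measures $\mu_M$ and signed residual measures $\nu_M$, going from $M=M_1$ down to $M=M_0$ and starting with $\nu_{M_1}:=0$. Given $\nu_M$, let $g$ be the function equal to $M\nu_M(Q)$ on each dyadic cube $Q$ of side $1/M$. Then $E_jg=\nu_M(\tau)$ on each $M$-tube $\tau$ in direction $j$. Write
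\[
E_jg=u_j+z_j,\qquad u_j:=\max(-c_0,\min(c_0,E_jg)),
\]
and put
\[
q:=1+\sum_{j=1}^dG_ju_j,\qquad
\mu_M:=\frac1L\sum_{X\in\Pi_M}q(X)\,\delta_X,\qquad
\nu_{M/2}:=\nu_M+M^s\lambda-\mu_M ,
\]
where $\delta_X$ is the unit mass at $X$. Note that $|q-1|\le2^dc_0=\delta/2$.

For an $M$-tube $\tau$ in direction $i$, let $\zeta(\tau):=M^s\int_\tau q-\mu_M(\tau)$. Then $\nu_{M/2}(\tau)-\zeta(\tau)$ is the value of $E_i(g+1-q)$ on $\tau$. We have $\sum_jG_jE_j=1-G_{d+1}$, and $E_iG_j=0$ for $j>i$. Therefore,
\[
E_i(g+1-q)=\sum_jE_iG_jz_j=G_iz_i+\sum_{j<i}G_jE_iz_j .
\]
Expanding the products $G_j$, we obtain
\begin{equation}\label{eq:rec}
|\nu_{M/2}(\tau)|\le(|\nu_M(\tau)|-c_0)_++|\zeta(\tau)|+2^d\max_{l\ne j}\|E_lz_j\|_\infty .
\end{equation}

\emph{Step 2: control of the residuals.}
Define $Z$ and $W$ on the tubes recursively. Let $Z:=0$ on the $M_1$-tubes, and let
\[
W(\tau):=Z(\tau)+|\zeta(\tau)|,\qquad
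Z(\tau):=\Big(\sum_{\tau'\text{ child of }\tau}W(\tau')-\frac{c_0}2\Big)_+ .
\]
We claim that, for every nonrandom set $\Gamma$ of tubes of one level and one direction,
\begin{equation}\label{eq:tail}
\PP\Big(t\sum_{\tau\in\Gamma}W(\tau)>2|\Gamma|+x\Big)\le e^{-x},\qquad x\ge0 .
\end{equation}

Condition on the processes $\Pi_{M'}$ with $M'>M$, which determine $q$. Then the $\zeta(\tau)$'s for the $M$-tubes of one direction are independent. The exponential formula for Poisson processes, together with $e^v-1-v\le v^2$ for $|v|\le1$, shows that the conditional expectation of $\exp(\pm\frac12\sqrt L\,\zeta(\tau))$ is at most $e$. So, conditionally, $|\zeta(\tau)|$ is stochastically dominated by $\zeta^*$.

The $W$'s of one direction are nondecreasing functions of the $|\zeta|$'s of that direction. Hence, by successive conditioning, it suffices to prove \eqref{eq:tail} with the $|\zeta|$'s replaced by independent copies of $\zeta^*$. Then the $W$'s of one level are independent. If $\E e^{tZ}\le2$ at some level, then $\E e^{tW}\le4$ at that level, and at the next coarser level
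\[
\E e^{tZ}\le1+4^{2^s}e^{-tc_0/2}\le2 .
\]
Thus, $\E e^{tW}\le4$ at all levels, and \eqref{eq:tail} follows by Markov's inequality.

Call a \emph{row} a set of $M$ distinct $M$-tubes of one direction that differ from each other in one given coordinate only. There are at most $CN$ rows in all. Apply \eqref{eq:tail} with $x=M\ge\ln^2N$. Outside an event of probability at most $CNe^{-\ln^2N}$, the average of $W$ over every row is at most $3/t$. We assume this from now on. Then, for all levels $M$ and all $M$-tubes $\tau$,
\begin{equation}\label{eq:dom}
(|\nu_M(\tau)|-c_0)_+\le Z(\tau)\qquad\text{and}\qquad|\nu_{M/2}(\tau)|\le W(\tau)+c_1 .
\end{equation}
Indeed, the first inequality is trivial for $M=M_1$. Suppose that it holds at a level $M$, in all directions. For $l\ne j$, each value of $E_lz_j$ is an average of $z_j$ over a row, and $|z_j|\le Z\le W$. So, \eqref{eq:rec} and \eqref{eq:t} give the second inequality at the level $M$. Summing it over children and using $2^sc_1=c_0/2$, we get the first inequality at the level $M/2$.

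\emph{Step 3: the discrepancy.}
Let $\mu:=\sum_M\mu_M$ and $\nu:=\nu_{M_0/2}=(N/L)\lambda-\mu$. Take $U\in\U$, and use the tubes in a direction on which the indicator of $U$ does not depend. Let $U_M$ be the union of the $M$-tubes contained in $U$, with the convention $U_{M_0/2}:=\emptyset$. Summation by parts gives
\begin{equation}\label{eq:abel}
\nu(U)=\sum_M\Big[(M^s\lambda-\mu_M)(U\setminus U_M)+\nu_{M/2}(U_M\setminus U_{M/2})\Big].
\end{equation}
For $M>M_0$, let $\Gamma_M$ be the set of the children of those $(M/2)$-tubes that meet both $U$ and its complement. Let $\Gamma_{M_0}$ be the set of all $M_0$-tubes. Both sets in the $M$th term of \eqref{eq:abel} are covered by $\Gamma_M$. For an $M$-tube $\tau$ we have $M^s\lambda(\tau)=1$ and $\mu_M(\tau)\le2+|\zeta(\tau)|$. So, by \eqref{eq:dom},
\[
|\nu(U)|\le\sum_M\sum_{\tau\in\Gamma_M}(3+2W(\tau)).
\]
The term with $M=M_0$ is at most $CM_0^s$, by the bound on the row averages.

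Let $M>M_0$, and identify the $(M/2)$-tubes with the points of the grid $[M/2]^s$. If a tube meets $U$, then all later tubes on the same line parallel to the main diagonal are contained in $U$. Hence $|\Gamma_M|\le CM^{s-1}$.

Next, $\Gamma_M$ is determined by the direction and by two upper sets of the grid: the tubes meeting $U$, and the tubes contained in $U$. The grid $[k]^s$ has $k+1$ upper sets if $s=1$. If $s\ge2$, it has at most $4^{k^{s-1}}$ of them, because each of its $k^{s-2}$ parallel planar sections has $\binom{2k}k$. So, there are at most $\exp(C(M^{s-1}+\ln N))$ possible sets $\Gamma_M$. By \eqref{eq:tail} and the union bound, outside an event of probability at most $N^{-\alpha}/2$,
\[
\sum_{\tau\in\Gamma_M}W(\tau)\le C(M^{s-1}+\ln N)\quad\text{for all }U\in\U\text{ and all }M>M_0 .
\]
Summing over the at most $C\ln N$ levels, we get
\[
\sup_{U\in\U}|\nu(U)|\le C(M_1^{s-1}+\ln^{2s}N)\le CN\bar\theta_N .
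\]
The whole cube belongs to $\U$, so the total mass of $\mu$ is $(N/L)(1+O(\bar\theta_N))$. The atoms of $\mu$ are positive and at most $(1+\delta/2)/L$. Normalizing $\mu$, we obtain the required $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:risk}]
By the Chernoff bound and the uniform continuity of $p$, whp
\begin{equation}\label{eq:counts}
N_k=(1+o(1))\,Np(x^k)\quad\text{uniformly in }k .
\end{equation}
Choose $\delta\in(0,1)$ with $(1+\delta)/(1-\delta)<\Lambda$. Extend the sequence $(X_i)$ indefinitely, and let $n'$ be an independent Poisson variable with mean $(1-\delta)n$. Then $n'\le n$ whp. By thinning $X_1,\dots,X_{n'}$, we obtain in each cell $Q_k$ a homogeneous Poisson process with the mean number of points $(1-\delta)N\inf_{Q_k}p$. Apply Lemma~\ref{lem:weights} with $\alpha=2/\gamma$ to each of these at most $n$ processes. By \eqref{eq:counts}, the resulting weights are admissible in the binning step. Hence, whp,
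\[
\theta\le C\bar\theta_N .
\]

Fix a design with these properties; from now on, $\E$ and $\PP$ refer only to the $S_r$'s. Fix $x\in D$. Let $H_k(u):=\prod_j(1-|u_j-x_j^k|/a)_+$. Then
\[
T\y(x)=\sum_{k\in I}v_kB_k,\qquad v_k:=(K*H_k)(x)\ge0,\qquad\sum_kv_k=1 .
\]
If $v_k>0$, then $|x^k-x|_\infty=O(a+h)$, so that $x^k$ is at a distance at least $c$ from the boundary of $[0,1]^d$. For such $k$, the relation $k+t\one\notin I$ implies $a|t|\ge c$. Hence $|x^{k\oplus t}-x^k|_\infty\le Ca|t|$ for all $t$. Since $\E|S_r|\le dm\theta$, we get
\begin{equation}\label{eq:shift}
\E|x^{k\oplus S_{|k|}}-x^k|_\infty\le C\theta\quad\text{whenever }v_k>0 .
\end{equation}

\emph{The bias.}
Let $y_i=f(X_i)$. The sets $\{\xi_j>t\}$ belong to $\U$. So, each coordinate of the mean of each $\pi^l$ is within $\theta$ of $1/2$. Taylor's formula then gives $|A_l-f(x^l)|\le C(a^b+a\theta)$ for all cells; for $b=1$ this is immediate. As $f$ is Lipschitz, \eqref{eq:shift} yields
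\[
|B_k-f(x^k)|\le C(a^b+\theta)\quad\text{whenever }v_k>0 .
\]
The error of the multilinear interpolation of $f$ is at most $Ca^b$. This proves \eqref{eq:bias}.

\emph{The variance.}
Put $P_{kl}:=\PP(k\oplus S_{|k|}=l)$ and $\omega_l:=\sum_kv_kP_{kl}$. Then $w_i(x)=\omega_l\pi_i$ for $X_i\in Q_l$, so that
\begin{equation}\label{eq:w2}
\sum_iw_i(x)^2\le\Lambda\sum_l\omega_l^2/N_l .
\end{equation}

Let us show that $\sum_kP_{kl}\le1$ for each $l\in I$. The integers $t$ with $l-t\one\in I$ form an interval, say from $t_0$ to $t_1$. With $r(t):=|l|-dt$, the sum in question is $\sum_{t=t_0}^{t_1}\PP(S_{r(t)}=t)$. Since $S_r$ is stochastically nondecreasing in $r$, for $t<t_1$ we have
\[
\PP(S_{r(t)}=t)\le\PP(S_{r(t)}\ge t)-\PP(S_{r(t+1)}\ge t+1).
\]
The term with $t=t_1$ is at most $\PP(S_{r(t_1)}\ge t_1)$. These bounds telescope to $\PP(S_{r(t_0)}\ge t_0)\le1$.

Now apply the Cauchy--Schwarz inequality twice, using $\int H_k=a^d$ and $\sum_kH_k\le1$:
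\[
\sum_{l\in I}\omega_l^2\le\sum_kv_k^2\le a^d\int K^2=\frac{a^d}{h^d}\int\kappa^2 .
\]
Call $l$ \emph{near} if $|x^l-x^k|_\infty\le N^{-1/4}$ for some $k$ with $v_k>0$. Each near $l$ is in $I$ and has $N_l=(1+o(1))na^dp(x)$, by \eqref{eq:counts}. So, the near $l$'s contribute to \eqref{eq:w2} at most the first term in \eqref{eq:var}. By \eqref{eq:shift} and Markov's inequality, the sum of the remaining $\omega_l$'s is at most $C\theta N^{1/4}$. So, they contribute at most $C\theta^2N^{-1/2}=o(\bar\theta_N^{\,2})$. This proves \eqref{eq:var}.
\end{proof}

\end{document}
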